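# On the (non-)equivalence of joint and marginal Laplace importance distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In time-varying Poisson regression with Gaussian dynamics, the Laplace importance distribution can be formed either for the whole state or for the linear predictor alone, with the same result. We ask which other dynamic models have this property. Among smooth positive transition densities satisfying a mild decay condition, we prove that there are none. With one count per time step and state dimension $n\ge2$, the density must be Gaussian if the two importance distributions have the same mean for all covariates and counts. With $m$ counts per step, $2\le m\le n-1$, it is enough that they always center the linear predictors at the same point. Equivalently, for such $m$ and in the same class of densities, only Gaussians have every $m$-dimensional linear marginal proportional to the corresponding profile. No log-concavity, unimodality or symmetry is assumed. Whether agreement of the predictor alone suffices when $m=1$ is left open.

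*Keywords:* Monte Carlo method; importance sampling; Laplace approximation; profile likelihood; characterization of distributions.

## 1. INTRODUCTION

A common way to choose the importance distribution of a particle filter is to apply the Laplace approximation to the optimal one (Doucet et al., 2000; Cappé et al., 2005). We study this construction for the Poisson regression
$$y_{k,i}\sim\mathrm{Poisson}\big(\exp((B_kx_k)_i)\big),\quad i=1,\dots,m,\qquad x_k\sim p(x_k\mid x_{k-1}),\tag{1}$$
where $x_k\in\mathbb R^n$, the rows of $B_k$ are covariate vectors, and the counts are independent given $x_k$.

The counts depend on the state only through the linear predictor $s_k=B_kx_k$. There are therefore two natural constructions. One approximates the conditional distribution of $x_k$ jointly. The other approximates only that of $s_k$, and draws the rest of the state from the dynamic model. Kokkala and Särkkä (2015, Theorem 7) proved that the two coincide for Gaussian dynamics with $m=1$, and this reduces their analysis of the Laplace weights to one dimension. It is natural to ask whether the same shortcut is available for any other dynamic model, such as a skewed, heavy-tailed or multimodal one.

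The question is closely related to the comparison of integrating out nuisance variables with maximizing over them. For a Gaussian density, the resulting marginal and profile are proportional (see, e.g., Kerscher and Weller, 2024). In large samples they differ by a determinant factor (Tierney and Kadane, 1986; Cox and Reid, 1987). Such expansions do not apply here, because the counts do not concentrate the unobserved directions. Huang and Kim (2019) suspect that exact agreement is special to normal models, in a different setting where the nuisance parameters are variances.

The closest converse results that we know of characterize ellipsoidal symmetry. Eaton (1986) does so through conditional means. Marzetta and Shepp (1999) and Ilmavirta and Paternain (2019) do so for convex domains carrying a function whose line integrals depend only on the direction, or are constant. In the terms used below, the latter results concern profiles of an indicator function.

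We prove the converse of the Kokkala–Särkkä theorem for smooth positive densities with the decay in Definition 1, and for every $1\le m\le n-1$. For one count, equality of the means of the two importance distributions, for all covariates and counts, forces Gaussianity (Theorem 8). For $m\ge2$, agreement of the linear predictors suffices, and we obtain an exact characterization of the Gaussian by marginals and profiles (Theorem 13). We also show that if, for $m\ge2$, the joint construction can be repaired by substituting a fixed smooth surrogate for the density, then the convex hulls of the surrogate's superlevel sets are homothetic ellipsoids (Theorem 10). This last statement is false for $m=1$ (Theorem 16).

## 2. LAPLACE IMPORTANCE DISTRIBUTIONS AND PROFILES

### 2.1 The two constructions

We fix the time step and the previous state, drop the index $k$, and write $f(x)=p(x_k=x\mid x_{k-1})$. Throughout, $B$ is an $m\times n$ matrix of rank $m$, where $1\le m\le n-1$, and $d=n-m$. We denote the volume of the unit ball of $\mathbb R^d$ by $V_d$. Constants $C$ may change from line to line.

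*Definition 1.* (Regular density, surrogate). A probability density $f$ is *regular* if it is positive and $C^\infty$ and, for some $C,\delta>0$,
$$|\partial^\alpha f(x)|\le C(1+|x|)^{-n-\delta-|\alpha|},\qquad|\alpha|\le2.\tag{2}$$
A *surrogate* is a positive $C^\infty$ function on $\mathbb R^n$ that tends to zero at infinity.

Nondegenerate Gaussian and multivariate Student densities, and their finite mixtures, are regular. Every regular density is a surrogate. Both classes are preserved by invertible affine changes of variables.

Let $p_B$ be the density of $Bx$ when $x\sim f$. The *profile* of a surrogate $F$ is
$$M_BF(s)=\max\{F(x):Bx=s\}.$$
We call $\{x:Bx=s\}$ a *fiber*, and a point attaining the maximum a *fiber maximizer*. Locally in $s$ the maximum can be taken over a compact set, so the profile is locally Lipschitz.

*Definition 2.* (Laplace importance distributions). A *joint mode* is a global maximizer $\hat x$ of $p(y\mid Bx)f(x)$. A *marginal mode* is a global maximizer $\hat s$ of $p(y\mid s)p_B(s)$.

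- The *joint* distribution is the Gaussian centered at $\hat x$ whose precision is the negative Hessian of $\log[p(y\mid Bx)f(x)]$ there.
- The *marginal* distribution draws $s$ from the analogous Gaussian centered at $\hat s$, and then draws $x$ from $f$ conditioned on $Bx=s$.

Each is *defined* when its mode is unique and nondegenerate.

*Theorem 3.* (Gaussian dynamics; Kokkala and Särkkä, 2015, for $m=1$). If $f$ is Gaussian, both distributions are defined and they are equal. Moreover, $p_B$ is proportional to $M_Bf$.

**Proof.** In linear coordinates $x=(s,z)$ we have $f=p_B(s)\,\mathcal N(z\mid z_0+\Gamma s,S)$. The maximum of the second factor over $z$ does not depend on $s$. Its logarithm is quadratic, and is therefore unchanged by second-order expansion at the mode. Strict log-concavity gives uniqueness and nondegeneracy. ∎

We will differentiate with respect to $B$. Write $x=(x',z)\in\mathbb R^m\times\mathbb R^d$ and $B_ax=x'-az$, where $a$ is an $m\times d$ matrix. Every $B$ equals $B_0$ in suitable linear coordinates. Set
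$$u(a,b)=p_{B_a}(b)=\int f(b+az,z)\,dz,\qquad j(a,b)=\int z\,f(b+az,z)\,dz.$$
Since $|x|\ge|z|$ and $d\le n-1$, the bound (2) permits differentiation under the integral sign. Thus $u$ is positive, bounded and $C^2$, the function $j$ is $C^1$ in $b$, and
$$\frac{\partial u}{\partial a_{il}}=\frac{\partial j_l}{\partial b_i},\qquad\frac{\partial^2u}{\partial a_{il}\,\partial b_p}=\frac{\partial^2u}{\partial a_{pl}\,\partial b_i}.\tag{3}$$
The second identity is the equation of John (1938). It is vacuous when $m=1$.

### 2.2 Two classical characterizations

*Theorem 4.* (Kakutani, 1939; see also Gruber, 2007, §12). Fix $2\le m\le n-1$ and a norm on $\mathbb R^n$. If every $m$-dimensional subspace is the range of a linear projection of norm one, then the norm comes from an inner product.

The next result is a special case of the theorem of Lau and Rao (1982). We include a short proof.

*Theorem 5.* (Radial case). Let $g$ be positive and continuous on $[0,\infty)$, and suppose that $\int_{\mathbb R^d}g(q+|z|^2)\,dz=c\,g(q)$ for all $q\ge0$. Then $g(q)=g(0)e^{-\lambda q}$ for some $\lambda>0$.

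**Proof.** Let $I^\kappa g(q)=\Gamma(\kappa)^{-1}\int_0^\infty w^{\kappa-1}g(q+w)\,dw$. The assumption says that $g=c'I^{d/2}g$ for a constant $c'>0$. By the semigroup property, $g$ is for every integer $p$ the $p$-fold integral $I^p$ of a nonnegative function. Hence $g$ is completely monotone, and Bernstein's theorem gives $g(q)=\int e^{-\lambda q}\sigma(d\lambda)$. Uniqueness of Laplace transforms implies $c'\lambda^{-d/2}=1$ for $\sigma$-almost every $\lambda$. ∎

## 3. DYNAMIC MODELS FOR WHICH THE CONSTRUCTIONS AGREE

In this section $f$ is regular and $F$ is a surrogate. We first turn agreement of modes into an identity between marginals and profiles. We then solve that identity, separately for one count and for several counts.

### 3.1 From modes to profiles

*Lemma 6.* (Agreement of modes). Suppose that, for every $B$ and every $y$ with positive entries, $B$ maps some global maximizer of $p(y\mid Bx)F(x)$ to a marginal mode. Then there are constants $c(B)>0$ such that
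$$p_B=c(B)\,M_BF\quad\text{for every }B.\tag{4}$$

**Proof.** Fix $B$ and a point $s_0$ with nonzero coordinates. For an integer $N\ge2$, take the counts $y_i=N$ and the covariate matrix $DB$, where $D$ is diagonal with $D_{ii}=(\log N)/s_{0,i}$. As a function of $s=Bx$, the log-likelihood is, up to a constant,
$$\ell_N(s)=-N\sum_i\psi\big(D_{ii}(s_i-s_{0,i})\big),\qquad\psi(w)=e^w-1-w.$$
By assumption, some $x_N$ maximizes $e^{\ell_N(Bx)}F(x)$ while $s_N=Bx_N$ maximizes $e^{\ell_N}p_B$. Comparison with $s_0$ gives
$$-\ell_N(s_N)\le\log\big(\sup p_B/p_B(s_0)\big),\tag{5}$$
so $s_N\to s_0$. The first-order conditions for the two maxima give
$$\nabla\log F(x_N)=B^T\nabla\log p_B(s_N).$$

Each $x_N$ is a fiber maximizer. A subsequence therefore converges to a fiber maximizer $x_0$ over $s_0$, and $\nabla\log F(x_0)=B^T\nabla\log p_B(s_0)$. The nonnegative function $\log M_BF(Bx)-\log F(x)$ vanishes at $x_0$. If the profile is differentiable at $s_0$, it follows that $\nabla\log M_BF(s_0)=\nabla\log p_B(s_0)$. Two locally Lipschitz functions whose gradients agree almost everywhere differ by a constant. ∎

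*Lemma 7.* (Envelope identities). Assume (4). Then $c(B_a)$ and $v(a,b)=M_{B_a}F(b)$ are $C^2$. Let $\gamma_{il}=\partial\log c(B_a)/\partial a_{il}$ at $a=0$. If $(b,\tau)$ is a fiber maximizer for $B_0$, then, with $u$ and $v$ evaluated at $(0,b)$,
$$\nabla F(b,\tau)=(\nabla_bv,0),\qquad\frac{\partial v}{\partial a_{il}}=\tau_l\frac{\partial v}{\partial b_i},\tag{6}$$
$$\frac{\partial u}{\partial a_{il}}=\gamma_{il}u+\tau_l\frac{\partial u}{\partial b_i}.\tag{7}$$

**Proof.** If $(x_0',z_0)$ is a global maximizer of $F$, then $c(B_a)=u(a,x_0'-az_0)/\max F$. Hence $c(B_a)$ and $v=u/c(B_a)$ are $C^2$.

The function $v(a,x'-az)-F(x',z)$ of $(a,x',z)$ is nonnegative and vanishes at $(0,b,\tau)$. Its derivatives vanish there, which is (6). Differentiating $u=c(B_a)v$ then gives (7). ∎

### 3.2 One count per time step

Here $B=\beta^T$ is a single covariate vector.

*Theorem 8.* (Equal means imply Gaussianity). Let $n\ge2$, $m=1$, and let $f$ be regular. Suppose that, for every $\beta\ne0$ and every $y\ge1$, the joint and marginal Laplace importance distributions are defined and have the same mean. Then $f$ is Gaussian.

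**Proof.** Under the marginal construction, $\beta^Tx$ has mean $\hat s$. Hence $\beta^T\hat x=\hat s$, and Lemma 6 gives (4) with $F=f$. Fix a unit vector $\theta$, take $B=\theta^T$, and let $e(s)=\mathrm E[x\mid\theta^Tx=s]$ under $f$. This function is $C^1$, since it is given by $j/u$ in suitable coordinates.

We first show that $e(s)$ is a fiber maximizer. Take $s_0\ne0$ and the data used in the proof of Lemma 6. In the variable $s=\theta^Tx$, the marginal Laplace approximation is $\mathcal N(s_N,\sigma_N^2)$, where
$$\sigma_N^{-2}=D^2e^{Ds_N}-(\log p_B)''(s_N).$$
By (5), $D(s_N-s_0)\to0$. Thus $e^{Ds_N}/N\to1$ and $\sigma_N\to0$.

The mean exists for $N=2$, so $|e|$ is integrable under $\mathcal N(s_2,\sigma_2^2)$. Outside any neighborhood of $s_0$, the ratio of the density of $\mathcal N(s_N,\sigma_N^2)$ to this density tends to zero uniformly. Consequently,
$$x_N=\int e(s)\,\mathcal N(s\mid s_N,\sigma_N^2)\,ds\longrightarrow e(s_0).$$
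Since the $x_N$ are fiber maximizers, so is $e(s_0)$. Continuity covers $s_0=0$.

In coordinates where $B=B_0$, we may therefore use $\tau=j/u$ in (7). With (3), this gives
$$\partial_b(\tau_lu)=\gamma_{1l}u+\tau_l\,\partial_bu,$$
so $\partial_b\tau_l=\gamma_{1l}$. Thus $e(s)$ is affine in $s$.

Next, $f$ has finite variance. On the fiber $\theta^Tx=s$, the Hessian of $f$ is bounded by $L=C(1+|s|)^{-n-2}$. Write $M=M_Bf(s)$. By Taylor's formula, $f\ge M/2$ on the fiber within distance $(M/L)^{1/2}$ of a maximizer. Therefore
$$c(B)M=p_B(s)\ge\tfrac12V_{n-1}M\,(M/L)^{(n-1)/2}.$$
This yields $p_B(s)\le C(1+|s|)^{-n-2}$, which has a finite second moment.

We may now assume that $f$ has mean zero and covariance $I$. An affine conditional mean equals the best linear predictor, so $e(s)=s\theta$. Following Eaton (1986), for $w\perp\theta$ we obtain $\mathrm E[w^Tx\,e^{ir\theta^Tx}]=0$. The characteristic function therefore has no tangential derivative, and $f(x)=g(|x|^2)$ for some $g$. Since $s\theta$ is a fiber maximizer, (4) becomes
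$$\int_{\mathbb R^{n-1}}g(s^2+|z|^2)\,dz=c\,g(s^2).$$
Theorem 5 completes the proof. ∎

### 3.3 Several counts per time step

Now let $2\le m\le n-1$. We will use only (4), with no assumption on conditional means. John's equation supplies the missing information.

*Lemma 9.* (Fiber maximizers lie in planes). Assume (4) and fix $B$. Wherever $\nabla M_BF(s)\ne0$, the fiber maximizer over $s$ is unique. There is an $m$-dimensional subspace $W\subset\mathbb R^n$ such that, for every $t$ and every connected subset of $\{M_BF=t,\ \nabla M_BF\ne0\}$, the fiber maximizers over that subset lie in one translate of $W$.

**Proof.** Take $B=B_0$. Where $\nabla_bv\ne0$, identity (6) determines $\tau$ and shows that it is a $C^1$ function of $b$. Differentiate (7) with respect to $b_p$ and use the second identity in (3). The terms containing second derivatives of $u$ cancel, leaving
$$\Big(\frac{\partial\tau_l}{\partial b_p}-\gamma_{pl}\Big)\frac{\partial u}{\partial b_i}=\Big(\frac{\partial\tau_l}{\partial b_i}-\gamma_{il}\Big)\frac{\partial u}{\partial b_p}.$$
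Thus the gradient of each component of $\tau-\gamma^Tb$ is parallel to $\nabla_bu$. It follows that $\tau-\gamma^Tb$ is locally constant on the level hypersurfaces in question. Take $W=\{(b,\gamma^Tb):b\in\mathbb R^m\}$. ∎

For $0<t\le t_*=\max F$, let $K_t$ be the convex hull of $\{F\ge t\}$.

*Theorem 10.* (Surrogates have ellipsoidal contours). Let $2\le m\le n-1$, and let the regular density $f$ and the surrogate $F$ satisfy (4). After one linear change of coordinates, every $K_t$ is a Euclidean ball, possibly a point, and $F=t$ on $\partial K_t$. If its center and radius are $\mu_t$ and $r_t$, then for every $B$ with orthonormal rows
$$p_B(s)=c\int_0^{t_*}\mathbf 1\{|s-B\mu_t|\le r_t\}\,dt,\tag{8}$$
where $c$ does not depend on $B$.

**Proof.** First let $t<t_*$ be a regular value of $F$. Fix $\xi\ne0$, and let $x$ maximize $\xi^Tx$ over $\{F\ge t\}$. Then $F(x)=t$, and $F\le t$ on the hyperplane through $x$ normal to $\xi$. If $\xi$ is in the row space of $B$, the fiber through $x$ lies in this hyperplane. Hence $x$ is a fiber maximizer. By (6), $\nabla M_BF(Bx)\ne0$, so it is the only one on its fiber.

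The point $x$ is unique. Indeed, if $\tilde x$ were another, then, since $m\le n-1$, we could choose $B$ with $\xi$ in its row space and $x-\tilde x$ in its kernel. Write $x=x_t(\xi)$. The support function $h_t$ of $K_t$ is then $C^1$ away from zero, with $\nabla h_t=x_t$.

Let $E$ be an $m$-dimensional subspace, and choose $B$ with row space $E$. Since $m\ge2$, the set $E\setminus\{0\}$ is connected. Lemma 9 gives an $m$-dimensional subspace $W(E)$, independent of $t$, such that
$$x_t(\xi)-x_t(\xi')\in W(E)\qquad\text{for all }\xi,\xi'\in E\setminus\{0\}.\tag{9}$$

Consider the norm $\|\xi\|_t=h_t(\xi)+h_t(-\xi)$. Its gradient at $\xi\in E\setminus\{0\}$ is $x_t(\xi)-x_t(-\xi)\in W(E)$. By convexity,
$$\|\xi+w\|_t\ge\|\xi\|_t\qquad\text{for }\xi\in E,\ w\in W(E)^\perp.$$
So $W(E)^\perp$ is a complement of $E$, and the projection onto $E$ along it has norm one. By Theorem 4, $\|\xi\|_t^2=\xi^T\Sigma_t\xi$ for a positive definite matrix $\Sigma_t$. Hence $W(E)=\Sigma_tE$. Choose coordinates in which $\Sigma_t=I$ for one regular value. Then $W(E)=E$ for all $E$.

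Now take any regular value $t$ and linearly independent $\xi,\xi'$. Intersecting (9) over all $E$ containing both vectors gives
$$x_t(\xi)-x_t(\xi')\in\operatorname{span}(\xi,\xi').$$
Thus the lines $x_t(\xi)+\mathbb R\xi$ and $x_t(\xi')+\mathbb R\xi'$ meet. Three pairwise intersecting lines with linearly independent directions are concurrent. Fix two of these lines, meeting at $\mu_t$. Every line whose direction is outside their span passes through $\mu_t$, and by continuity all the lines do. The gradient of $h_t(\xi)-\mu_t^T\xi$ is therefore parallel to $\xi$. This function is constant on the unit sphere, so $K_t$ is a ball.

By Sard's theorem, every other $K_t$ is a decreasing intersection of such balls, and hence is a ball. Its boundary points are extreme, so they belong to $\{F\ge t\}$. They are not interior to that set, so $F=t$ there.

A fiber that meets $K_t$ also meets $\partial K_t$. Consequently $\{M_BF\ge t\}=BK_t$, which gives (8) with the constant $c(B)$. Integrating over $s$ shows that $1/c(B)=V_m\int_0^{t_*}r_t^m\,dt$. ∎

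For the rest of this section we assume (4) with $F=f$, and use the coordinates of Theorem 10. We must show that the spheres $\partial K_t$ fill the space and that they are concentric.

*Lemma 11.* (No gaps). The map $t\mapsto r_t$ is a continuous decreasing bijection from $(0,t_*]$ onto $[0,\infty)$, and every point lies on one of the spheres $\partial K_t$.

**Proof.** For $t<t_*$, let $K_t^+$ be the closure of $\bigcup_{t'>t}K_{t'}$, which is a ball. Let $K_{t_*}^+=\{\mu_{t_*}\}$. Suppose that $K_t^+\ne K_t$ for some $t$.

First assume $d\ge2$. Let $B'$ have $m+2$ orthonormal rows. The uniform distribution on a sphere in $\mathbb R^{m+2}$ projects to the uniform distribution on an $m$-dimensional ball. By (8) and the Cramér–Wold theorem, the law of $B'x$ is therefore a mixture of uniform distributions on the spheres $\partial(B'K_{t'})$. None of these spheres meets the nonempty open set $\operatorname{int}(B'K_t)\setminus B'K_t^+$. This contradicts $f>0$.

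Now assume $d=1$. The function $\pi^{-1}(r^2-|x|^2)^{-1/2}$ integrates to one along every chord of the ball of radius $r$. By (8) and the Cramér–Wold theorem,
$$f(x)=\frac c\pi\int_0^t\big(r_{t'}^2-|x-\mu_{t'}|^2\big)^{-1/2}dt'$$
almost everywhere on $G=\operatorname{int}K_t\setminus K_t^+$. The right side is finite and strictly convex on $\operatorname{int}K_t$. By continuity, equality holds throughout $G$.

Choose a unit vector $\xi$ in whose direction $K_t$ extends strictly further than $K_t^+$. Put $x_0=\mu_t+r_t\xi$, and take $B$ with $\xi$ in its row space. The $C^1$ function $M_Bf$ equals $t$ on the part of $BK_t$ near $Bx_0$. Its gradient vanishes at $Bx_0$, and (6) gives $\nabla f(x_0)=0$. Strict convexity now implies $f(x_0-\varepsilon\xi)>t$ for small $\varepsilon>0$. This is impossible, because these points lie outside $K_t^+$.

Thus $K_t^+=K_t$ for all $t$. Since also $K_t=\bigcap_{t'<t}K_{t'}$, the radius and center are continuous in $t$, and $r_{t_*}=0$. Different levels give disjoint spheres, so $r_t$ is strictly decreasing. It is unbounded because $f>0$. Finally, $|x-\mu_t|-r_t$ is nonnegative at $t_*$ and negative for small $t$, so it has a zero. ∎

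*Lemma 12.* (Common center). The center $\mu_t$ does not depend on $t$.

**Proof.** Index the balls by their radius. Write $\mu(r)$ for the center and $T(r)$ for the value of $f$ on the boundary. Let $\Lambda$ be the measure with $\Lambda((r,\infty))=T(r)$. By Lemma 11, $f$ is the integral, with respect to $\Lambda$, of the indicators of the balls. Since the balls are nested,
$$|\mu(r')-\mu(r)|\le|r'-r|.$$

Let $B$ have orthonormal rows, and let $\xi$ be a unit vector in its row space. For $r'>r>0$, put
$$\Delta=\mu(r')-\mu(r),\qquad A=r'^2-r^2-|B\Delta|^2,\qquad\kappa=d/2.$$
Then
$$|2r\xi^T\Delta|\le2r(r'-r)\le A\le r'^2-r^2.\tag{10}$$
The fiber through $\mu(r)+r\xi$ meets the ball of radius $r'$ in a $d$-dimensional ball of squared radius $A+2r\xi^T\Delta$. Hence (4) reads
$$V_d\int_{r'>r}(A+2r\xi^T\Delta)^\kappa\,\Lambda(dr')=c\,T(r).\tag{11}$$

*Tail bounds.* Let $\mathrm P_r$ be $\Lambda$ restricted to $r'>r$ and normalized, and write $Y=r'^2-r^2$ under $\mathrm P_r$. By (10) and (11), $\mathrm E_rY^\kappa\ge1/C$.

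For the reverse bound, average (11) over uniformly distributed $B$, with $\xi$ its first row. With a probability bounded below in terms of $n$ and $m$, we have both $|B\Delta|^2\le|\Delta|^2/2$ and $\xi^T\Delta\ge0$. Since $|\Delta|^2\le Y$, the integrand is then at least $(Y/2)^\kappa$. Thus $\mathrm E_rY^\kappa\le C$.

By Markov's inequality, there is $H$ with $\mathrm P_r(Y>H)\le1/2$ for every $r$. Applying this successively at the radii $(r^2+iH)^{1/2}$ gives $\mathrm P_r(Y>iH)\le2^{-i}$ for all integers $i\ge1$. Together with the Paley–Zygmund inequality, this yields
$$\sup_r\mathrm E_rY^p<\infty\ \text{ for all }p>0,\qquad\inf_r\mathrm P_r(Y>h)>0\ \text{ for some }h>0.\tag{12}$$

*A maximum principle.* Fix $B$ and $\xi$, and put $\zeta(r)=\xi^T\mu(r)$. Subtract the equations (11) for $\xi$ and $-\xi$. The function $[(1+w)^\kappa-(1-w)^\kappa]/w$ extends to a positive continuous function on $[-1,1]$. Using (10), we obtain
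$$\int_{r'>r}\omega(r,r')\,\big(\zeta(r')-\zeta(r)\big)\,\Lambda(dr')=0,\qquad C^{-1}A^{\kappa-1}\le\omega\le CA^{\kappa-1}.\tag{13}$$

Fix $r_0>0$ and a large $R$. Let $Z$ be the maximum of $\zeta-\zeta(R)$ on $[r_0,R]$, and suppose that $Z>0$. It is attained at some $r<R$. In (13) for this $r$, the difference $\zeta(r')-\zeta(r)$ is nonpositive for $r'\le R$, and is at most $r'-R-Z$ for $r'>R$. With $Y=r'^2-R^2$, we have $r'-R\le Y/(2R)$. Therefore
$$Z\le\frac CR\,\frac{\mathrm E_R[A^{\kappa-1}Y]}{\mathrm E_R[A^{\kappa-1}]},\qquad A=A(r,r').\tag{14}$$

We claim that the last ratio is bounded uniformly in $r\in[r_0,R)$ and large $R$. For $r\le r_1\le r_2$, the Lipschitz bound on $\mu$ shows that $|B\Delta|^2$ changes by at most $(r_2-r_1)(r_2+r_1-2r)$ between $r'=r_1$ and $r'=r_2$. Hence
$$0\le A(r,r_2)-A(r,r_1)\le2(r_2^2-r_1^2).$$

If $\kappa\le1$, then $A^{\kappa-1}$ is bounded and nonincreasing in $Y$. Chebyshev's association inequality bounds the ratio by $\mathrm E_RY$.

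If $\kappa>1$, put $R_h=(R^2+h)^{1/2}$ and $A_h=A(r,R_h)$. By (10) and concavity of $2r(R_h-r)$ in $r$,
$$A_h\ge\min\{2r_0(R_h-r_0),\,2R(R_h-R)\}\ge h/2$$
for large $R$. Thus $A\le A_h+2Y\le A_h(1+4Y/h)$, while $A\ge A_h$ on $\{Y>h\}$. The claim follows from (12).

Now (14) gives $Z\le C/R$. Replacing $\xi$ by $-\xi$, we get $|\zeta-\zeta(R)|\le C/R$ on $[r_0,R]$. Letting $R\to\infty$ shows that $\zeta$ is constant on $[r_0,\infty)$. Since $r_0$ and $\xi$ are arbitrary, $\mu$ is constant. ∎

*Theorem 13.* (Marginals equal profiles only for Gaussians). Let $f$ be regular, and fix $m$ with $2\le m\le n-1$. The following are equivalent.

(a) The density $f$ is Gaussian.

(b) For every $B$ of rank $m$ and every $y$ with positive entries, the joint and marginal Laplace importance distributions are defined and equal.

(c) For every such $B$ and $y$, the matrix $B$ maps some joint mode to a marginal mode.

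(d) For every $B$ of rank $m$, the marginal $p_B$ is proportional to the profile $M_Bf$.

**Proof.** Theorem 3 gives (a)⇒(b). Comparing the means of $Bx$ gives (b)⇒(c), and Lemma 6 gives (c)⇒(d).

Assume (d). By Theorem 10 and Lemmas 11 and 12, in suitable affine coordinates $f(x)=g(|x|^2)$ with $g$ decreasing. Then (d) becomes $\int_{\mathbb R^d}g(q+|z|^2)\,dz=c\,g(q)$, and Theorem 5 gives (a). ∎

## 4. EXAMPLES

The following examples show what surrogates can achieve and where the assumptions are needed.

*Example 14.* (Non-Gaussian dynamics with a surrogate). For the Student density $f\propto(1+|x|^2/\nu)^{-(\nu+n)/2}$, identity (4) holds with
$$F=(1+|x|^2/\nu)^{-(\nu+m)/2}.$$
Joint optimization therefore recovers the marginal modes once $n$ is replaced by $m$ in the exponent.

The balls in Theorem 10 need not be concentric. Let $n=m+2$. Take a nonzero smooth curve $\mu(r)$, compactly supported in $(0,\infty)$, with $|\mu'|<1$. Define $r(x)$ by $|x-\mu(r)|=r$, and put
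$$F=e^{-r(x)^2},\qquad f\propto e^{-r(x)^2}|\nabla r(x)|.$$
The density $f$ is regular. By the coarea formula, it is a mixture of the uniform distributions on these spheres, with weight proportional to $r^{m+1}e^{-r^2}dr$. Projecting each sphere gives (4).

*Example 15.* (Continuity is not enough). Let $n\ge2$, $m=n-1$ and $q_0>0$. Set $f(x)\propto g(|x|^2)$, where
$$g(q)=\frac1{\sqrt\pi}\int_{\max(q,q_0)}^\infty\frac{e^{-w}}{\sqrt{w-q}}\,dw.$$
The function $g$ is positive and continuous. It increases on $[0,q_0]$ and equals $e^{-q}$ thereafter. Since $I^{1/2}I^{1/2}=I^1$,
$$\int_{\mathbb R}g(q+z^2)\,dz=\sqrt\pi\,e^{-\max(q,q_0)}=\sqrt\pi\,\max_zg(q+z^2).$$
This non-Gaussian density satisfies Theorem 13(d), and it is smooth except on one sphere. Thus smoothness cannot be replaced by continuity when $m=n-1$.

*Theorem 16.* (Surrogates for one count need not be ellipsoidal). Let $n\ge2$, $m=1$ and $\chi\in C_c^\infty(\mathbb R^n)$. For all sufficiently small $\varepsilon>0$, the surrogate $F=(1+|x|^2)^{-1}+\varepsilon\chi$ satisfies (4) for some regular density $f$.

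**Proof.** On each hyperplane, $(1+|x|^2)^{-1}$ has a unique nondegenerate maximum. By the implicit function theorem, for unit vectors $\theta$ and small $\varepsilon$,
$$M_{\theta^T}F(s)=(1+s^2)^{-1}+\varepsilon w(\theta,s).$$
Here $w$ is smooth and vanishes for $|s|$ beyond a fixed bound. Each of its derivatives is bounded uniformly in $\varepsilon$, and $w(-\theta,-s)=w(\theta,s)$.

Let $\hat w(\theta,r)=\int w(\theta,s)e^{irs}ds$ and $c(\theta)=(\pi+\varepsilon\hat w(\theta,0))^{-1}$. The Fourier transform of $c(\theta)M_{\theta^T}F$ at $r\ge0$ is $e^{-r}+\Psi(r\theta)$, where
$$\Psi(r\theta)=\varepsilon c(\theta)\big[\hat w(\theta,r)-\hat w(\theta,0)e^{-r}\big].$$
The bracket is smooth, rapidly decreasing in $r$, and zero at $r=0$. For every $\alpha$ and $p$, we therefore have
$$|\partial^\alpha\Psi(\eta)|\le C_{\alpha,p}\,\varepsilon\,|\eta|^{1-|\alpha|}(1+|\eta|)^{-p}.$$

Split $\Psi$ smoothly into dyadic pieces $|\eta|\asymp2^i$ and integrate by parts. The $\alpha$th derivative of the inverse transform of each piece is at most
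$$C_{\alpha,p}\,\varepsilon\,2^{i(n+1+|\alpha|)}(1+2^i)^{-p}(1+2^i|x|)^{-p}.$$
Summing over $i\in\mathbb Z$, the inverse transform $f_1$ of $\Psi$, which is real, satisfies
$$|\partial^\alpha f_1(x)|\le C_\alpha\,\varepsilon\,(1+|x|)^{-n-1-|\alpha|}.$$

Let $f_0\propto(1+|x|^2)^{-(n+1)/2}$ be the Cauchy density, whose characteristic function is $e^{-|\eta|}$. For small $\varepsilon$, the sum $f=f_0+f_1$ is positive and integrates to one, so it is a regular density. By construction, its one-dimensional marginals are $c(\theta)M_{\theta^T}F$. ∎

Taking $\chi$ to be a nonnegative bump with small support away from the origin gives a set $K_t$ whose boundary contains an open piece of a sphere without being that sphere. It is not an ellipsoid, so Theorem 10 fails for $m=1$.

## 5. CONCLUSION AND DISCUSSION

We have determined when the joint and marginal Laplace importance distributions coincide for all covariates and counts. For regular transition densities and fewer counts than state dimensions, this happens exactly when the transition is Gaussian given the previous state. The result applies to each previous state separately, so the mean and covariance may depend on that state in any way.

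For other regular dynamics, the two constructions are different proposals for some data, and their weights have to be analyzed separately. Example 14 shows that the marginal modes can sometimes still be found by a joint optimization. For $m\ge2$, Theorem 10 restricts this remedy to surrogates with homothetic ellipsoidal contours.

One related question is not settled here. For $m=1$, Theorem 8 uses equality of the full mean vectors. We do not know whether $\beta^T\hat x=\hat s$ alone forces a regular density to be Gaussian. Example 15 with $n=2$ shows that a proof would have to use more than continuity. Theorem 16 shows that it would also have to use the fact that the profile and the marginal come from the same function.
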